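# The Cost of Using Few Bins in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem considered is planar positron emission tomography in which the detected lines, of expected number $n$, are counted in $r$ bins of arbitrary shape. The image lies in the Johnstone–Silverman ellipsoid of index $a>1$. For linear estimators and the surrogate mean integrated square error of those authors, the asymptotic minimax risk under the best binning is found, with its exact constant, whenever $r\to\infty$ and $r=o(n^{1/(a+1)})$. The undiscretized rate is retained if and only if $r$ is at least of order $n^{1/(2a+2)}\log n$, roughly the square root of the number of bins in a detector ring of critical size. From a sharp threshold of this order up to $r=o(n^{1/(a+1)})$, the best binning is asymptotically worth $n/2$ unbinned observations. Full efficiency is possible if and only if $r/n^{1/(a+1)}\to\infty$. The upper bounds are attained by an ordinary ring whose tubes are suitably merged. The lower bounds also hold for the true mean integrated square error of arbitrary estimators. For images uniformly within $\eta\le1$ of the constant image, the upper bounds hold for the true error up to a factor $1+\eta$.

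## 1. INTRODUCTION

In the planar model of positron emission tomography (PET), emissions occur in the unit disk with density $f$ relative to the uniform probability measure $\mu$. Each emission is seen only through a randomly oriented line passing through it. The lines $Y_1,Y_2,\ldots$ form a Poisson process on the space $\mathcal D$ of chords of the disk. Its intensity is $ng$ relative to a probability measure $\lambda$, where $g=\mathcal Pf$ is the average of $f$ along the chord. The aim is to estimate $f$.

### 1.1 Discretization

By a *binning* we mean a partition of $\mathcal D$ into measurable sets, chosen before the experiment. Only the number of lines in each bin is recorded.

**Example 1. The detector ring.** The circle is divided into $N$ equal arcs, the detectors. Each unordered pair of detectors defines a bin, called a tube, so there are about $N^2/2$ bins.

**Example 2. Merged tubes.** The ring is kept, but a fixed table assigns each tube to one of $r$ counters. Each bin is then a union of tubes, which need not be adjacent.

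Johnstone and Silverman (1991) studied Example 1 for linear estimators, using an approximate singular value decomposition of the discretized problem. For their smoothness class of index $a$, they found the critical number of detectors to be of order $n^{1/(2a+2)}$. This corresponds to order $n^{1/(a+1)}$ bins. They closed by observing that their estimator uses at most about $N\log N$ of the available coefficients, and they proposed this for further study.

### 1.2 Key Issues

Their observation raises two questions. Would order $N\log N$ *bins* be enough? If so, what would be lost? Counting coefficients does not settle either question, because each line contributes to every empirical coefficient but to only one bin.

We answer both questions for $a>1$. There is an explicit threshold $r_n\asymp n^{1/(2a+2)}\log n$ such that, as $n,r\to\infty$, the minimax risk under the best binning behaves as follows.

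| Number of bins | Minimax risk |
|---|---|
| $r=o(r_n)$ | asymptotic to $C^2(r/\log r)^{-2a}$, where $C$ is the radius of the class |
| $r_n\le r=o(n^{1/(a+1)})$ | asymptotic to the risk for $n/2$ unbinned observations |
| $r\asymp n^{1/(a+1)}$ | larger than the unbinned risk by a factor bounded away from 1 |
| $r/n^{1/(a+1)}\to\infty$ | asymptotic to the risk for $n$ unbinned observations |

The table refers to the criterion of Johnstone and Silverman, the surrogate risk of linear estimators. Theorem 2 also gives the transition between the first two rows, and corresponding bounds for the true risk of arbitrary estimators. The binning operator is treated exactly throughout.

The factor 2 has a simple explanation. Almost all of the variance comes from singular functions that are sums of two terms, each oscillating rapidly in one end of the chord and slowly in the other. With $o(N^2)$ bins, either end can be located to accuracy $1/N$, but not both.

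Several earlier ideas are used.

- The weights of our estimator and the variances of our prior come from Pinsker (1980). The constant for unbinned data is due to Johnstone and Silverman (1990).
- The use of the van Trees inequality to obtain Pinsker's constant follows Belitser and Levit (1995).
- Barnes, Han, and Özgür (2020) combined that inequality with bounds on the Fisher information of a quantized sample. Clarkson (2019) gave a formula for the information lost by a given binning of photon data.
- Localized expansions followed by unbiased rounding were used for density estimation by Acharya et al. (2021). Rounding to the vertices of a simplex appears in Gandikota et al. (2021).
- Covering a hyperbolic cross by rectangles, and finding an unobserved direction by counting dimensions, are standard in approximation theory; see Dũng, Temlyakov, and Ullrich (2018). Our random matrix argument is in the spirit of Krieg and Ullrich (2021).

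The density estimation results of Barnes et al. and Acharya et al. concern rates in direct problems. Mathé and Pereverzev (2001) treat the discretization of inverse problems by linear functionals. To our knowledge, neither the threshold $r_n$ nor the factor 2 has been obtained before.

### 1.3 The Singular Value Decomposition

Describe a chord by its ends $z,\zeta$ on the unit circle $\mathbb T$. Functions and sets on $\mathcal D$ are then symmetric functions and sets on $\mathbb T^2$. If $\sigma$ is the uniform probability measure on $\mathbb T^2$, then
$$d\lambda=w\,d\sigma,\qquad w=\tfrac12|z-\zeta|^2 .$$
We use the decomposition in Section 6.1 of Johnstone and Silverman (1991), whose coordinates are related to ours by $z=e^{i(\phi+\theta)}$ and $\zeta=e^{i(\phi-\theta)}$. There are orthonormal bases $\{\phi_\nu\}$ of $L^2(\mu)$ and $\{\psi_\nu\}$ of $L^2(\mathcal D,\lambda)$, indexed by pairs $\nu=(j,k)$ of nonnegative integers, such that
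$$\mathcal P\phi_\nu=b_\nu\psi_\nu,\qquad b_\nu=(j+k+1)^{-1/2},\qquad \psi_\nu=\frac{z^{j+1}\zeta^{-k}-z^{-k}\zeta^{j+1}}{z-\zeta}.\tag{1}$$
The $\phi_\nu$ are the normalized Zernike functions. They satisfy $\phi_{00}=1$ and $\phi_{kj}=\bar\phi_{jk}$. Also $|\phi_\nu|\le b_\nu^{-1}$, with equality on the boundary of the disk.

## 2. RISK FUNCTIONS AND CLASSES OF IMAGES

### 2.1 Classes of Images

Put $\langle\nu\rangle=(j+1)(k+1)$. For $f=\sum f_\nu\phi_\nu$, define
$$\|f\|_a^2=\sum_{\nu\ne0}\langle\nu\rangle^{2a}|f_\nu|^2,\qquad \mathcal F_0=\{f\text{ real}: f_{00}=1,\ \|f\|_a\le C\}.$$
This is the class of Johnstone and Silverman. It is uniformly bounded precisely when $\sum b_\nu^{-2}\langle\nu\rangle^{-2a}<\infty$, that is, when $a>1$. Only in this case can all its members be nonnegative, and we assume $a>1$ throughout.

For $0<\eta\le1$, let
$$\mathcal F_\eta=\{f\in\mathcal F_0:\|f-1\|_\infty\le\eta\}.$$
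If $C$ is small enough that all members of $\mathcal F_0$ are nonnegative, then $\mathcal F_1=\mathcal F_0$ by symmetry.

### 2.2 Risk Functions

A linear estimator has the form $\hat f=1+n^{-1}\sum_i v(Y_i)$, where $v:\mathcal D\to L^2(\mu)$ is constant on each bin. Its surrogate risk is the mean integrated square error with the variance evaluated at $g=1$:
$$M^*(\hat f,f)=\Big\|1+\int vg\,d\lambda-f\Big\|^2+n^{-1}\int\|v\|^2d\lambda .$$
Define
$$M(n,r)=\inf\ \inf_{\hat f\text{ linear}}\ \sup_{\mathcal F_0}M^*(\hat f,f),\qquad R_\eta(n,r)=\inf\ \inf_{\hat f}\ \sup_{\mathcal F_\eta}E_f\|\hat f-f\|^2 .$$
In each case the outer infimum is over binnings with at most $r$ bins. In $R_\eta$, all estimators based on the counts are allowed. We write $r=\infty$ for unbinned data. Since $0\le g\le1+\eta$ on $\mathcal F_\eta$,
$$R_\eta(n,r)\le(1+\eta)M(n,r).\tag{2}$$

### 2.3 Some Sums

Given a cutoff $m$, put
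$$\mathcal L=\{\nu:\langle\nu\rangle\le m\},\qquad T_\nu=\{1-(\langle\nu\rangle/m)^a\}_+ .$$
Then $|\mathcal L|\sim m\log m$. For each $k$,
$$\sum_{j\ge k:\ (j,k)\in\mathcal L}b_{jk}^{-2}\le 2m^2(k+1)^{-2}.\tag{3}$$
If the terms of (3) are multiplied by $F(\langle\nu\rangle/m)$, with $F$ continuous and $k$ fixed, the sum becomes $m^2\{(k+1)^{-2}\int_0^1xF(x)\,dx+o(1)\}$. Symmetry and dominated convergence therefore give
$$\sum_{\mathcal L}b_\nu^{-2}T_\nu^2\sim\kappa m^2,\qquad \sum_{\mathcal L}b_\nu^{-2}T_\nu(1-T_\nu)\sim\frac{\kappa m^2}{a},\qquad \kappa=\frac{\pi^2a^2}{6(a+1)(a+2)}.\tag{4}$$

Our results are expressed through
$$\Phi(n,U)=\min_{0<m\le U}\{C^2m^{-2a}+\kappa m^2/n\}.\tag{5}$$
The minimum is attained at $\min(U,m_n)$, where $m_n=(aC^2n/\kappa)^{1/(2a+2)}$. In particular, $\Phi(n,\infty)=(a+1)C^2m_n^{-2a}$, which is proportional to $n^{-a/(a+1)}$.

## 3. LOWER BOUNDS

### 3.1 The Information Retained by a Binning

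Given a binning, define
$$\iota_\nu=\sum_D\lambda(D)^{-1}\Big|\int_D\psi_\nu\,d\lambda\Big|^2\le1,$$
where the sum is over bins of positive measure. This is the fraction of the Fisher information about $f_\nu$ that survives at $f=1$. For unbinned data we put $\iota_\nu=1$.

The trace bound $\sum\iota_\nu\le r$, which corresponds to Theorem 1 of Barnes et al. (2020), places no restriction on $J$ coefficients once $r\ge J$. The next lemma remains effective up to $r\asymp J^2$.

**Lemma 1.** *Consider a binning with at most $r$ bins. Let $\bar\iota$ be the average of $\iota_{jk}$ over $J$ consecutive values of $j$, with $k$ fixed. Then*
$$\bar\iota\le\tfrac12+\tfrac54(r/J^2)^{1/3}+7J^{-1/3}.\tag{6}$$
*Moreover, for each $A\ge1$ there is $c_A>0$ such that $\bar\iota\le1-c_A$ whenever $r\le AJ^2$ and $J$ is sufficiently large.*

*Proof.* Put
$$\Omega(z)=J^{-1}\Big|\sum_{j=0}^{J-1}z^j\Big|\le\min\Big(1,\frac{2}{J|z-1|}\Big).$$
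For $y=(z,\zeta)$ and $y'=(z',\zeta')$, let
$$S(y,y')=\{\Omega(z/z')+\Omega(\zeta/\zeta')\}+\{\Omega(z/\zeta')+\Omega(\zeta/z')\}.$$
The two braces correspond to the two ways of matching the ends of $y$ with those of $y'$. For nonnegative $F$, write
$$\mathcal J(F)=\sum_D\lambda(D)^{-1}\iint_{D\times D}F(y,y')\{w(y)w(y')\}^{1/2}\,d\sigma(y)\,d\sigma(y').$$
By (1), the average of $\psi_{jk}(y)\bar\psi_{jk}(y')$ over $j$ has modulus at most $\frac12S(y,y')\{w(y)w(y')\}^{-1/2}$. Hence $\bar\iota\le\frac12\mathcal J(S)$.

Take $0<\delta\le1$ and set $\beta=\sup\{\Omega(z):|z-1|\ge\delta\}$. Call $y$ and $y'$ *close* if, in one of the matchings, both distances are less than $\delta$. Let $\mathcal S$ be the set of chords shorter than $J^{-2/3}$.

Suppose that $y,y'\notin\mathcal S$. Any pair from the first matching and any pair from the second share a point, and their other two points are the ends of $y$ or of $y'$. The two pairs therefore cannot both be at distance less than $\frac12J^{-2/3}$. It follows that one matching has both distances at least $\frac12J^{-2/3}$, and so contributes at most $8J^{-1/3}$ to $S$. The other contributes at most $1+\beta$ unless $y$ and $y'$ are close. Thus, for all $y$ and $y'$,
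$$S\le1+\beta+8J^{-1/3}+(1-\beta)1_{\rm close}+4\cdot1_{\mathcal S}(y)+4\cdot1_{\mathcal S}(y').$$

An arc $\{z:|z-z_0|<\delta\}$ has uniform measure at most $\delta/2$. By the Cauchy–Schwarz inequality,
$$\mathcal J(1)\le\sum_D\sigma(D)\le1,\qquad \mathcal J(1_{\mathcal S}(y))\le\sum_D\{\sigma(D\cap\mathcal S)\sigma(D)\}^{1/2}\le\sigma(\mathcal S)^{1/2}\le2^{-1/2}J^{-1/3}.$$
The points close to a given $y$ have $\sigma$-measure at most $\delta^2/2$. Since $2\{w(y)w(y')\}^{1/2}\le w(y)+w(y')$, each bin contributes at most $\delta^2/2$ to $\mathcal J(1_{\rm close})$. Altogether,
$$\bar\iota\le\tfrac12(1+\beta)+\tfrac14(1-\beta)r\delta^2+7J^{-1/3}.\tag{7}$$

To obtain (6), take $\delta=(Jr)^{-1/3}$ and use $\beta\le2/(J\delta)$.

For the last assertion take $\delta=A^{-1/2}J^{-1}$. Then (7) is at most $1-\frac14(1-\beta)+7J^{-1/3}$. Now $\Omega(z)\le\frac12$ for $|z-1|\ge4/J$, and $\Omega(e^{ix/J})\to|\sin(x/2)/(x/2)|$ uniformly for bounded $x$. Hence $\limsup\beta<1$. ∎

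### 3.2 A Bound for Arbitrary Estimators

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a real parameter $\vartheta$ has a compactly supported $C^1$ prior density with Fisher information $I_0$, and the data follow a regular model with information $I(\vartheta)$. Then every estimator has Bayes mean square error at least $\{EI(\vartheta)+I_0\}^{-1}$.

**Proposition 1.** *Fix $s\in\{1,2\}$, $0<\varepsilon<\frac12$, $0<\eta\le1$, and an integer $K\ge4$. Let $n,r\to\infty$, with $r=\infty$ allowed, and put*
$$m=\min\{(1-\varepsilon)m_{n/s},\ (1+\varepsilon)r/\log r\},\qquad \mathcal A=\{\nu:\min(j,k)<K,\ m/K<\langle\nu\rangle<m\}.$$
*For any binning with at most $r$ bins, the maximum over $\mathcal F_\eta$ of the mean integrated square error of any estimator is at least*
$$(1-\varepsilon'-o(1))\Big\{C^2m^{-2a}+\frac{s\kappa m^2}{n}\Big\}+\frac{s^2}{(1+\varepsilon)n}\sum_{\mathcal A}b_\nu^{-2}T_\nu^2\,(s^{-1}-\iota_\nu).\tag{8}$$
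*Here $\varepsilon'$ depends only on $a,\varepsilon,K$, and tends to zero as $\varepsilon\to0$ and $K\to\infty$.*

*Proof.* The prior has two parts. The first is of Pinsker's type, and the second is invisible to the binning.

For $\nu\in\mathcal A$, put $v_\nu=sn^{-1}b_\nu^{-2}T_\nu/(1-T_\nu)$, and let
$$\mathcal E=\sum_{\mathcal A}\langle\nu\rangle^{2a}v_\nu=sn^{-1}m^{2a}\sum_{\mathcal A}b_\nu^{-2}T_\nu(1-T_\nu).$$
Restricting the sums in (4) to $\mathcal A$ multiplies their limits by factors that increase to 1 as $K\to\infty$. Up to such a factor, $\mathcal E\sim C^2(m/m_{n/s})^{2a+2}$. In particular, $\mathcal E\le(1-\varepsilon)C^2$ eventually.

Choose a symmetric, compactly supported $C^1$ density with variance 1 and information at most $1+\varepsilon$. A smooth truncation of the normal density, rescaled, will do. For large $m$, the set $\mathcal A$ contains no index with $j=k$. With independent variables $X_\nu,X_\nu'$ drawn from this density, let
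$$\xi=\sum_{\nu\in\mathcal A,\ j>k}(2v_\nu)^{1/2}\{X_\nu\operatorname{Re}\phi_\nu+X'_\nu\operatorname{Im}\phi_\nu\}.$$

If $m=(1-\varepsilon)m_{n/s}$, put $h=0$. Otherwise $m\log m\sim(1+\varepsilon)r$. The real functions in the span of the $\phi_\nu$ with $m^{1/2}<\langle\nu\rangle\le m$ then form a space of dimension greater than $r$. Choose $h$ in this space with $\int_D\mathcal Ph\,d\lambda=0$ for every bin, scaled so that
$$\|h\|^2=m^{-2a}\{(1-\varepsilon)C^2-\mathcal E\}.$$
In either case,
$$\|h\|_a^2+\mathcal E\le(1-\varepsilon)C^2,\qquad \|h\|^2+m^{-2a}\mathcal E\ge(1-\varepsilon''-o(1))C^2m^{-2a},\tag{9}$$
where $\varepsilon''\to0$ as $\varepsilon\to0$ and $K\to\infty$. The prior is the distribution of $f=1+\xi\pm h$, with an independent fair sign.

We next show that it is enough to bound the Bayes risk. On the support of the prior, $\|f\|_a$ is bounded, and $f-1$ involves only indices with $\langle\nu\rangle>m^{1/2}$. Since $\sum b_\nu^{-2}\langle\nu\rangle^{-2a}<\infty$, it follows that $\|f-1\|_\infty\to0$ uniformly on the support. Also $\|f-1\|=O(m^{-a})$ there.

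Since $\max\langle\nu\rangle^{2a}v_\nu\le sm^{2a+1}/n=O(m^{-1})$, the variance of $\|f\|_a^2$ is $O(m^{-1})$. By (9), $f\in\mathcal F_\eta$ with probability tending to 1. Project the estimator onto a ball of radius $O(m^{-a})$ containing the support of the prior. This does not increase the loss on the support, and the event $f\notin\mathcal F_\eta$ then contributes $o(m^{-2a})$ to the Bayes risk.

The sign is independent of $\xi$ and the counts jointly. The Bayes risk therefore equals $\|h\|^2+E\|\hat f-1-\xi\|^2$. The Fisher informations for the coefficients of $\sqrt2\operatorname{Re}\phi_\nu$ and $\sqrt2\operatorname{Im}\phi_\nu$ have average
$$nb_\nu^2\sum_D\frac{|\int_D\psi_\nu\,d\lambda|^2}{\int_Dg\,d\lambda}\le(1+\varepsilon)nb_\nu^2\iota_\nu$$
for large $n$ and $r$. For unbinned data the sum is replaced by $\int|\psi_\nu|^2g^{-1}d\lambda$, with the same bound. Apply the van Trees inequality to each coefficient, conditionally on the others. By convexity,
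$$E\|\hat f-1-\xi\|^2\ge(1+\varepsilon)^{-1}\sum_{\mathcal A}(nb_\nu^2\iota_\nu+v_\nu^{-1})^{-1}.$$

Each term is convex in $\iota_\nu$. Bounding it below by its tangent at $\iota_\nu=s^{-1}$ shows that the sum is at least
$$m^{-2a}\mathcal E+\frac sn\sum_{\mathcal A}b_\nu^{-2}T_\nu^2+\frac{s^2}n\sum_{\mathcal A}b_\nu^{-2}T_\nu^2(s^{-1}-\iota_\nu).$$
Now (4) and (9) give (8). ∎

## 4. MERGING THE TUBES OF A RING

The construction has three steps. We first find functions of an *ordered* pair of detectors that estimate the coefficients $g_\nu=b_\nu f_\nu$. We then round the vector of these functions, randomly and without bias, to one of about $m\log m$ values. Finally we carry out the rounding once for each tube and merge the tubes that receive the same value.

In this section $m$ is an integer, $m\to\infty$, and $N/m\to\infty$. We fix $0<\varepsilon<\frac12$ and an integer $K\ge2$, and we may assume $N\ge Km$. The letter $c$ denotes constants that may depend on $\varepsilon$ but **not on $K$**. We write $X\lesssim Y$ if $X\le c'(\log m)^{c'}Y$, where $c'$ may depend on $a,C,\varepsilon,K$. Let $B$ be the diagonal matrix with entries $b_\nu$, $\nu\in\mathcal L$.

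### 4.1 Test Functions and Aliasing

Use the coordinates $(z,u)$, where $u=z/\zeta$, and write $d=j-k$. Then $w=\frac12|1-u|^2$, and (1) gives
$$w\psi_{jk}=\tfrac12z^d(u^k-u^{k+1}+u^{-j}-u^{-j-1}).\tag{10}$$
We make our definitions for $\nu\in\mathcal L$ with $d\ge0$. The functions and random variables attached to $(k,j)$, for $d>0$, are the complex conjugates of those attached to $(j,k)$.

Call $\nu$ an *edge* index if $k<K$ and $d\ge2K$, and an *interior* index otherwise. Define $\tau_\nu=z^d\sum_q\omega_qu^q$, with coefficients depending on $\nu$ as follows:

- $\omega_q=2$ for $0\le q\le k$, except that $\omega_0=1$ if $d=0$;
- $\omega_q=2(1+q/K)$ for $-K<q<0$, if $\nu$ is an edge index;
- $\omega_q=0$ otherwise.

By (10), $\int\psi_{j'k'}\bar\tau_\nu\,d\lambda$ vanishes unless $j'-k'=d$. In that case it equals $\frac12(\omega_{k'}-\omega_{k'+1}+\omega_{-j'}-\omega_{-j'-1})$, which is 1 if $k'=k$ and 0 otherwise. Hence
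$$\int g\bar\tau_\nu\,d\lambda=g_\nu.\tag{11}$$

The function $\tau_\nu$ need not be symmetric. Exchanging the ends of the chord replaces $\omega_q$ by $\omega_{-d-q}$. For an edge index, the differences of these two sequences have disjoint supports. If $\tau_\nu^{\rm sym}$ denotes the average over the two orders of the ends, we obtain, for edge indices,
$$\int|\tau_\nu|^2d\lambda=\tfrac12\sum_q(\omega_q-\omega_{q-1})^2=2+\frac2K,\qquad \int|\tau_\nu^{\rm sym}|^2d\lambda=1+\frac1K.\tag{12}$$

Let $\mathbb T_N$ be the set of $N$th roots of unity. By rotation invariance we may take these as the centers of the detectors. An ordered pair of detectors is a *cell*. Its center $y=(z,u)$ lies in $\mathbb T_N^2$, and its $\lambda$-measure $\lambda_y$ depends only on $u$ and satisfies
$$\lambda_y\le2N^{-2},\qquad \lambda_y\le cN^{-2}(|1-u|+N^{-1})^2.\tag{13}$$
A tube is the union of a cell and its mirror image.

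Write $F^\circ$ for the function that is constant on cells and agrees with $F$ at their centers. Put $\gamma_p=\sin(\pi p/N)/(\pi p/N)$, with $\gamma_0=1$, and define
$$\tilde\omega_q=\frac{\omega_q}{\gamma_{d+q}\gamma_q},\qquad \tilde\tau_\nu=z^d\sum_q\tilde\omega_qu^q,\qquad e_\nu=\int g\,\overline{\tilde\tau_\nu^\circ}\,d\lambda-g_\nu .$$

**Lemma 2.** *Uniformly over $\mathcal F_0$, the vector $\mathbf e=(e_\nu)_{\nu\in\mathcal L}$ satisfies $\|B^{-1}\mathbf e\|=o(m^{-a})$ and $\|\mathbf e\|\lesssim m^{-a-1/2}$.*

*Proof.* Direct integration gives
$$(z^p\zeta^{p'})^\circ=\sum_{l,l'\in\mathbb Z}\gamma_{p+lN}\gamma_{p'+l'N}\,z^{p+lN}\zeta^{p'+l'N},$$
and the squares of these coefficients sum to 1.

The function $\tau_\nu$ has at most $K(k+1)$ monomials $z^{d+q}\zeta^{-q}$, all with exponents bounded in modulus by $j<N/2$. Distinct monomials have disjoint sets of aliases. Therefore $\varrho_\nu=\tilde\tau_\nu^\circ-\tau_\nu$ satisfies
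$$\int|\varrho_\nu|^2d\sigma=\sum_q\omega_q^2\{(\gamma_{d+q}\gamma_q)^{-2}-1\}\le cK(k+1)(j+1)^2N^{-2}.\tag{14}$$
Every monomial of $\varrho_\nu$ has total degree congruent to $d$ modulo $N$, and has an exponent of modulus at least $N/2$.

Let $G_d$ be the sum of $|g_{j'k'}|^2$ over indices with $j'-k'\equiv d\pmod N$ and $\max(j',k')+1\ge N/2$. By (10), (11), and $w\le2$,
$$|e_\nu|^2\le2G_d\int|\varrho_\nu|^2d\sigma,\qquad \sum_{0\le d<m}G_d\le C^2(2/N)^{2a+1}.$$
Fix $d$ and use $j+1\le m/(k+1)$. The sum of (14) over $k$ is at most $cKm^2N^{-2}\log m$. With the weights $b_\nu^{-2}\le2(j+1)$ it is at most $cKm^3N^{-2}$. Summing over $d$ proves both assertions. ∎

### 4.2 Rounding to Few Values

**Lemma 3.** *There is a set $\mathcal V\subset\mathbb C^{\mathcal L}$ with at most $\{(1+\varepsilon)^4+o(1)\}\,m\log m$ elements, and for each $y\in\mathbb T_N^2$ a distribution for a random vector $H\in\mathcal V$, such that $E_yH_\nu=\tilde\tau_\nu(y)$ and*
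$$\sum_y\lambda_yE_y|H_\nu|^2\le\frac{2+cK^{-1/2}+o(1)}{1-\varepsilon}\qquad\text{uniformly over edge indices},\tag{15}$$
$$\lambda_yE_y|H_\nu|^2\le cN^{-2}\log^3(k+2)\qquad\text{for interior indices}.\tag{16}$$
*Moreover, for all $\nu\in\mathcal L$ and all complex vectors $(x_\nu)$,*
$$|H_\nu|^2\lesssim m,\qquad \lambda_yE_y|H_\nu|^2\lesssim N^{-2},\qquad \sum_y\lambda_yE_y\Big|\sum_\nu x_\nu H_\nu\Big|^2\lesssim\sum_d\Big(\sum_{j-k=d}|x_\nu|\Big)^2.\tag{17}$$

*Proof.* It suffices to treat $d\ge0$. Each value of $H$ will be supported either on the edge indices or on the interior indices, so the two cases can be checked separately.

*Edge indices.* These receive total probability $1-\varepsilon$. Put $P=2Km$ and $Q=2K^2$, and let
$$F_P(z)=\sum_{|p|<P/2}(1-2|p|/P)z^p\ge0$$
be the Fejér kernel. For each $(z',u')\in\mathbb T_P\times\mathbb T_Q$, with probability $(1-\varepsilon)F_P(z/z')F_Q(u/u')/(PQ)$, set
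$$H_\nu=\frac{z'^d}{1-\varepsilon}\sum_q\hat\omega_qu'^q,\qquad \hat\omega_q=\frac{\tilde\omega_q}{(1-2d/P)(1-2|q|/Q)}.$$
This uses at most $4K^3m$ values. We have $P^{-1}\sum_{z'}F_P(z/z')z'^d=(1-2d/P)z^d$, and similarly in $u$, so $H_\nu$ has the required mean.

Since $\hat\omega_q=\omega_q(1+O(K^{-1}))$, with an absolute constant, we have $\sum(\hat\omega_q-\omega_q)^2\le c/K$. As $N\to\infty$,
$$\sum_y\lambda_yF_Q(u/u')\to1-(1-2/Q)\operatorname{Re}u'\le w(u')+2/Q.$$
Averaging over $\mathbb T_Q$ integrates trigonometric polynomials of degree less than $Q$ exactly. Hence the left side of (15), multiplied by $1-\varepsilon$, is at most
$$\tfrac12\sum(\hat\omega_q-\hat\omega_{q-1})^2+2Q^{-1}\sum\hat\omega_q^2+o(1).$$
Together with (12), this proves (15).

These values of $H_\nu$ are bounded by $cK$, which gives the first two bounds in (17). After averaging over $y$ with the weights $\lambda_y\le2N^{-2}$, each $(z',u')$ has probability at most $2/P$. The third bound follows because the functions $z'^d$, $0\le d<m$, are orthogonal on $\mathbb T_P$.

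*Interior indices.* Let $k_l=(1+\varepsilon)^{l-1}$ for those $l\ge1$ with $k_l\le m^{1/2}$. Split $\tilde\tau_\nu$ into blocks
$$\tau_{\nu l}=z^dA_{\nu l}(u),\qquad A_{\nu l}(u)=\sum_{k_l\le q+1<(1+\varepsilon)k_l}\tilde\omega_qu^q .$$
A nonzero block has $k+1\ge k_l$, and hence $0\le d<m/k_l$.

Fix $l$ and put $L=\lceil1/\varepsilon\rceil$. Now let $P$ be the least multiple of $L$ with $P\ge(1+\varepsilon)m/k_l$, and let $Q=\lceil(1+\varepsilon)\varepsilon k_l\rceil$. Eventually $P,Q\le N$ for all $l$.

Choose a smooth function $\chi$, supported in $(-\frac12,\frac12)$ and equal to 1 for $|x|\le1/(2+2\varepsilon)$. For real $p_0$, the kernel $V(z)=P^{-1}\sum_p\chi((p-p_0)/P)z^p$ satisfies
$$\sum_{z'\in\mathbb T_P}V(z/z')z'^d=z^d\qquad\text{if }|d-p_0|\le P/(2+2\varepsilon).$$
By Poisson summation, $|V(z)|\le c(1+P|z-1|)^{-4}$. In block $l$, the exponents $d$ and $q$ lie in intervals of lengths at most $P/(1+\varepsilon)$ and $Q/(1+\varepsilon)$. The product of two such kernels therefore gives weights $\alpha(y,y')$, not depending on $\nu$, such that
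$$\tau_{\nu l}(y)=\sum_{y'\in\mathbb T_P\times\mathbb T_Q}\alpha(y,y')\tau_{\nu l}(y'),\qquad |\alpha(y,y')|\le c\,\mathcal K(y,y'),\tag{18}$$
where $\mathcal K(y,y')=(1+P|z-z'|)^{-4}(1+Q|u-u'|)^{-4}$.

The weights in (18) are complex, and we convert them to probabilities as follows. Let $\boldsymbol\tau(y')$ be the vector with interior entries $\tau_{\nu l}(y')$ and edge entries zero. Divide the grid into groups of $L$ points having the same $u'$ and consecutive values of $z'$. For each group, let $\alpha^*$ be the maximum of $|\alpha(y,y')|$ over the group, and introduce the following $2L+1$ vectors:

- $\boldsymbol\tau(y')$ for each $y'$ in the group, with weight $\alpha^*+\operatorname{Re}\alpha(y,y')$;
- $i\boldsymbol\tau(y')$ for each $y'$ in the group, with weight $\alpha^*+\operatorname{Im}\alpha(y,y')$;
- $-(1+i)\sum\boldsymbol\tau(y')$, summed over the group, with weight $\alpha^*$.

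The vectors do not depend on $y$, and the weights are nonnegative. By (18), the weighted sum over all groups is $\boldsymbol\tau(y)$. Within a group, $\mathcal K(y,\cdot)$ varies by a factor of at most $(1+2\pi L)^4$. Each weight is therefore at most $c\,\mathcal K(y,y')$ for every $y'$ in its group, and the total weight is at most a constant $c_1=c_1(\varepsilon)$.

Put $\theta_l=\varepsilon/(2c_1l^2)$. Multiply the weights by $\theta_l$ to obtain probabilities, and divide the vectors by $\theta_l$ to obtain values of $H$. The blocks together use probability less than $\varepsilon$, and the remainder is assigned to $H=0$. Then $E_yH_\nu=\sum_l\tau_{\nu l}(y)=\tilde\tau_\nu(y)$.

Block $l$ uses at most $(2+L^{-1})PQ$ values, and
$$PQ\le(1+\varepsilon)^2\varepsilon m+c(m/k_l+k_l).$$
There are at most $1+\log m/\{2\log(1+\varepsilon)\}$ blocks, and $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. The total number of values is thus at most $(1+\varepsilon)^4m\log m+O(m)$.

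It remains to bound the moments. The contribution of block $l$ to $E_y|\sum x_\nu H_\nu|^2$ is at most
$$c\,l^2\sum_{y'}\mathcal K(y,y')\Big|\sum_\nu x_\nu\tau_{\nu l}(y')\Big|^2.\tag{19}$$
On $0\le q\le k$, the coefficients $\tilde\omega_q$ are positive, nondecreasing, and at most 5. A block has at most $2Q$ terms. Summation by parts gives $|A_{\nu l}(u')|\le cQ/(1+Q|1-u'|)$. In particular $|H_\nu|\le cl^2Q$, which is the first bound in (17). Since
$$|1-u|+N^{-1}\le Q^{-1}(1+Q|1-u'|)(1+Q|u-u'|),$$
it follows from (13) that
$$\lambda_y^{1/2}|A_{\nu l}(u')|\le cN^{-1}(1+Q|u-u'|).\tag{20}$$

For a single index $\nu$, (19) and (20) show that block $l$ contributes at most $cl^2N^{-2}$ to $\lambda_yE_y|H_\nu|^2$. Only blocks with $k_l\le k+1$ contribute. This proves (16), and hence the second bound in (17).

For the third bound, multiply (19) by $\lambda_y$ and sum first over $z$. We have
$$\sum_{z\in\mathbb T_N}(1+P|z-z'|)^{-4}\le\frac{cN}P,\qquad \frac1P\sum_{z'}\Big|\sum_\nu x_\nu\tau_{\nu l}(y')\Big|^2=\sum_d\Big|\sum_{j-k=d}x_\nu A_{\nu l}(u')\Big|^2 .$$
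Now apply (20) and sum over $u'$ and $u$. The result is at most $cl^2\sum_d(\sum_{j-k=d}|x_\nu|)^2$. Summation over $l$ completes the proof. ∎

### 4.3 The Merged Bins

We need the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_t$ be finitely many independent $d_1\times d_2$ random matrices with mean zero and $\|X_t\|\le R$. Suppose that $\|\sum EX_tX_t^*\|$ and $\|\sum EX_t^*X_t\|$ are at most $v$. Then
$$\Pr\Big(\Big\|\sum X_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2Rx/3)\}.\tag{21}$$

**Theorem 1.** *Let $a>1$, and let $m$ and $N$ be integers with $m\to\infty$ and $N/m\to\infty$. The tubes of the ring of $N$ equal detectors can be merged into at most $(1+o(1))\,m\log m$ bins so that some linear estimator satisfies*
$$\sup_{\mathcal F_0}M^*(\hat f,f)\le(1+o(1))\{C^2m^{-2a}+2\kappa m^2/n\},$$
*uniformly in $n$. If the tubes are not merged, the same bound holds with $\kappa$ in place of $2\kappa$.*

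*Proof.* Independently for each tube $t$, choose one of its cells uniformly at random and draw $H^t$ from the corresponding distribution of Lemma 3. Merge the tubes that have equal values of $H^t$. We show that some outcome of this experiment gives a suitable binning.

Put $\Lambda_tg=\int_tg\,d\lambda$, and let $n_t$ be the count in tube $t$. The statistic $Z=n^{-1}\sum_tn_t\bar H^t$ depends only on the merged counts. Write $g=g^L+g^H$, where $g^L$ is the part with indices in $\mathcal L$, and identify $g^L$ with its vector of coefficients. Since $g$ is symmetric, the mean of $Z$ for a fixed outcome is
$$\sum_t\bar H^t\Lambda_tg=g^L+\mathbf e+\Delta g,\qquad \Delta=\sum_t(\bar H^t-E\bar H^t)\Lambda_t.\tag{22}$$

*The size of $\Delta$.* Give the domain of $\Delta$ the Hilbert norm
$$\|g\|_*^2=\sum_\nu\max(1,\langle\nu\rangle/m)^2|g_\nu|^2 .$$
By the Cauchy–Schwarz inequality, $\sum_t|\Lambda_tg|^2/\lambda(t)\le\|g\|_*^2$. Also $w|\psi_\nu|^2\le2$ by (1), so that
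$$\|\Lambda_t\|^2\le4N^{-2}\lambda(t)\sum_\nu\min(1,m/\langle\nu\rangle)^2\lesssim mN^{-2}\lambda(t).$$

Let $W$ be $I$ or $B^{-1}$, and put $S_W=\max_d\sum_{j-k=d}W_{\nu\nu}^2$. If the diagonal $j-k=d$ contains $k_0$ indices of $\mathcal L$, the sum of $b_\nu^{-2}$ along it is $k_0(k_0+|d|)\le m$. Hence $S_I\le m^{1/2}$ and $S_{B^{-1}}\le m$. Note also that $\sum W_{\nu\nu}^2\le2mS_W$.

Let $X_t=W(\bar H^t-E\bar H^t)\Lambda_t$. The three bounds in (17) give, in turn,
$$\|X_t\|^2\lesssim m^2S_W\cdot mN^{-4}\le mS_WN^{-2},$$
$$\Big\|\sum EX_t^*X_t\Big\|\le\max_t\lambda(t)E\|WH^t\|^2\lesssim mS_WN^{-2},$$
$$\Big\|\sum EX_tX_t^*\Big\|\lesssim mN^{-2}\sup_{\|x\|=1}\sum_d\Big(\sum_{j-k=d}W_{\nu\nu}|x_\nu|\Big)^2\le mS_WN^{-2}.$$
There are at most $N^2$ functionals $\Lambda_t$, so the $X_t$ may be regarded as matrices with both dimensions at most $N^2$. By (21), with probability tending to 1,
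$$\|W\Delta\|\lesssim(mS_W)^{1/2}N^{-1}\log N .$$
Since $N^{-1}\log N\le m^{-1}\log m$, this gives
$$\|\Delta\|\lesssim m^{-1/4},\qquad \|B^{-1}\Delta\|\lesssim1.\tag{23}$$

*Choice of the outcome.* Let $T$ be the diagonal matrix of the weights $T_\nu$. By (3), (4), (15), and (16),
$$m^{-2}E\sum_t\lambda(t)\|TB^{-1}H^t\|^2\le\frac{2+cK^{-1/2}}{1-\varepsilon}\,\kappa+c\sum_{k\ge K}\frac{\log^3(k+2)}{(k+1)^2}+o(1).\tag{24}$$
The finitely many interior indices with $k<K$ have been absorbed in the $o(1)$ term. Choose $K$ so large that the right side is eventually less than $(2+\varepsilon)\kappa/(1-\varepsilon)$. By Markov's inequality, the first of the bounds
$$\sum_t\lambda(t)\|TB^{-1}H^t\|^2\le\frac{2+\varepsilon}{(1-\varepsilon)^2}\,\kappa m^2,\qquad \sum_t\lambda(t)\|H^t\|^2\le m^{3/2}\tag{25}$$
holds with probability at least $\varepsilon$. The second holds with probability tending to 1, because its left side has mean $\lesssim m$. Fix an outcome that satisfies both (23) and (25).

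*The estimator.* Let $\Delta_L$ be the restriction of $\Delta$ to the indices in $\mathcal L$. By (23), $\Gamma=(I+\Delta_L)^{-1}$ eventually exists and has norm at most 2. Since $\Gamma=I-\Delta_L\Gamma$,
$$\|B^{-1}\Gamma x-B^{-1}x\|\lesssim\|x\|\qquad\text{for all }x.\tag{26}$$
Define
$$\hat f=1+\operatorname{Re}\sum_{\nu\in\mathcal L,\ \nu\ne0}T_\nu b_\nu^{-1}(\Gamma Z)_\nu\,\phi_\nu .$$
By (25), (26), and the triangle inequality, the variance term of $M^*$ is at most
$$\{(2+\varepsilon)(1-\varepsilon)^{-2}+o(1)\}\,\kappa m^2/n.$$

By (22), the mean of $\Gamma Z$ is $g^L+\Gamma x$, where $x=\mathbf e+\Delta g^H$. Outside $\mathcal L$ we have $b_\nu^2\le\langle\nu\rangle^{-1/2}\le m^{-1/2}$. Since $a>1$, it follows that $\|g^H\|_*\le Cm^{-a-1/4}$. Lemma 2 and (23) now give
$$\|x\|\lesssim m^{-a-1/2},\qquad \|B^{-1}x\|=o(m^{-a}).$$
By (26), $\|B^{-1}\Gamma x\|=o(m^{-a})$. The norm of the bias is therefore at most
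$$\Big\{\sum_{\nu\ne0}(1-T_\nu)^2|f_\nu|^2\Big\}^{1/2}+o(m^{-a})\le(C+o(1))m^{-a},$$
uniformly over $\mathcal F_0$. Letting $\varepsilon$ tend to zero sufficiently slowly proves the first assertion.

*Unmerged tubes.* Use $EH^t$ in place of $H^t$. Then $\Delta=0$ and the bias bound is unchanged. By Jensen's inequality, the interior indices contribute no more to the variance than in (24). For an edge index, $EH^t_\nu$ is the value on $t$ of the symmetrization of $\tilde\tau_\nu^\circ$, which differs uniformly from $\tau_\nu^{\rm sym}$ by $O(Km/N)$. By (12), the coefficient of $\kappa$ in (24) may be replaced by $1+K^{-1}$. Letting $K$ tend to infinity sufficiently slowly completes the proof. ∎

We have counted lines with both ends in the same detector as observed, whereas Johnstone and Silverman omit them. This does not affect the theorem. These $N$ tubes each have measure $O(N^{-4})$. Replacing their vectors by zero does not increase the sums in (25). It changes $W\Delta$ by an operator of squared norm at most $\sum\lambda(t)\|WH^t\|^2\lesssim m^2S_WN^{-3}$, the sum being over these tubes. Thus (23) still holds, for merged and unmerged tubes alike.

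## 5. THE MINIMAX RISKS

We can now combine the two bounds.

**Theorem 2.** *Fix $a>1$, $C>0$, and $0<\eta\le1$. Let $n\to\infty$ and $r\to\infty$.*

*(i) If $r=o(n^{1/(a+1)})$, then with $\Phi=\Phi(n/2,\ r/\log r)$,*
$$M(n,r)\sim\Phi,\qquad (1-o(1))\,\Phi\le R_\eta(n,r)\le(1+\eta+o(1))\,\Phi.\tag{27}$$

*(ii) If $r/n^{1/(a+1)}\to\infty$, or if $r=\infty$, then (27) holds with $\Phi=\Phi(n,\infty)$.*

*(iii) If $r\le An^{1/(a+1)}$ for a constant $A$, then both $M(n,r)$ and $R_\eta(n,r)$ eventually exceed $(1+\delta)\Phi(n,\infty)$, where $\delta>0$ depends only on $a$, $C$, and $A$.*

*Proof.* By (2), it suffices to prove the upper bounds for $M$ and the lower bounds for $R_\eta$. The latter do not depend on $\eta$, so they pass to $M$ on letting $\eta\to0$.

(i) For the upper bound, apply Theorem 1 with $m$ the integer part of $\min\{m_{n/2},(1-\varepsilon)r/\log r\}$. The number of bins is eventually at most $r$. Then let $\varepsilon\to0$.

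For the lower bound, apply Proposition 1 with $s=2$. The value of $m$ there satisfies $r=o(m^2)$. Divide each of the $K$ rows of $\mathcal A$ with $k<K$ into $L$ intervals of nearly equal length, where $L$ is fixed. Each interval has length of order $m$, so by (6) the average of $\iota_\nu$ over it is at most $\frac12+o(1)$. On each interval, $b_\nu^{-2}T_\nu^2$ varies by $O(m/L)$. The columns with $j<K$ give the same contributions, since $\iota_{jk}=\iota_{kj}$.

The sum in (8) is therefore at least $-\{O(L^{-1})+o(1)\}m^2$. As $L$ is arbitrary, it is at least $-o(m^2)$. Now let $\varepsilon\to0$ and $K\to\infty$.

(ii) For the upper bound, use the unmerged ring with $m=\lfloor m_n\rfloor$ and $N=\lfloor r^{1/2}\rfloor$. The case $r=\infty$ follows by monotonicity. For the lower bound, take $s=1$ in Proposition 1. The sum in (8) is then nonnegative.

(iii) By monotonicity we may take $r=\lfloor An^{1/(a+1)}\rfloor$. Apply Proposition 1 with $s=1$, so that eventually $m=(1-\varepsilon)m_n$. All terms of the sum in (8) are nonnegative. Retain only those with $k=0$ and $m/4<j+1\le m/2$.

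For these terms, $b_\nu^{-2}T_\nu^2\ge m/16$. Their number $J$ is eventually at least $m_n/9$, so $r/J^2$ is bounded independently of $\varepsilon$ and $K$. By the last assertion of Lemma 1, the second term of (8) is at least a fixed positive multiple of $m_n^2/n$, and hence of $\Phi(n,\infty)$. Taking $\varepsilon$ small and $K$ large completes the proof. ∎

To interpret the theorem, put
$$r_n=m_{n/2}\log m_{n/2}\sim\frac{\log n}{2a+2}\left\{\frac{3(a+1)(a+2)C^2n}{\pi^2a}\right\}^{1/(2a+2)}.$$

### 5.1 Below the Threshold

If $r\to\infty$ and $r=o(r_n)$, then $M(n,r)\sim C^2(r/\log r)^{-2a}$, and the undiscretized rate is lost. If $r/r_n\to x\in(0,1]$, then (5) gives
$$\frac{M(n,r)}{M(n,\infty)}\to2^{a/(a+1)}\,\frac{x^{-2a}+ax^2}{a+1}.$$
Thus the rate $n^{-a/(a+1)}$ is attainable, for either $M$ or $R_\eta$, if and only if $\liminf r/r_n>0$.

### 5.2 Above the Threshold

If $r_n\le r=o(n^{1/(a+1)})$, then
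$$M(n,r)\sim M(n/2,\infty)\sim2^{a/(a+1)}M(n,\infty).$$
Over this range the number of bins is nearly squared, with no first-order effect on the risk. The bound is attained by merging the tubes of any ring with $n=o(N^{2a+2})$, which is the subcritical case of Johnstone and Silverman.

Parts (ii) and (iii) show that their subcritical condition, read as the condition $r/n^{1/(a+1)}\to\infty$ on the number of bins, is necessary for full efficiency whatever the shape of the bins. Although their estimator uses only order $m_n\log m_n$ coefficients, its risk cannot be matched with $O(m_n^2)$ bins.

Two questions remain open. We have not found the exact constant when $r$ is of order $n^{1/(a+1)}$. Also, the bins of Theorem 1 come from a random choice and need not be connected. We do not know whether order $r_n$ bins suffice if each bin must consist of the lines joining two arcs of the circle.
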